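\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks[3]
\def\tr{{\rm tr\,}}
\def\diag{{\rm diag}}
\def\MSEM{{\rm MSEM}}
\def\RSL{{\rm RSL}}
\def\Harm{{\rm Harm}}
\def\cv{{\rm cv}}
\def\Nc{{\cal N}}
\def\Ac{{\cal A}}
\def\Ec{{\cal E}}
\def\Tc{{\cal T}}
\def\Si{\Sigma}
\def\La{\Lambda}
\def\Sih{\widehat\Sigma}
\def\Lah{\widehat\Lambda}
\def\bh{\widehat b}
\def\psih{\widehat\psi}
\def\thh{\widehat\theta}
\def\yb{\overline y}
\def\ep{\varepsilon}

\begin{document}
\title{The Limits of Harmless Shrinkage in Multivariate Nested-Error Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a predictor of a $k$-variate small area mean safe if it is never less accurate than the sample mean, whatever the linear combination of interest and whatever the two unknown covariance components.
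We find sharp limits on safe prediction in unbalanced nested-error models with $m$ areas and $N$ units.
A nontrivial safe predictor exists if and only if $m\ge3$ and $N-m\ge k$.
For $k=o(m)$ we obtain the asymptotically exact trade-off between efficiency and worst-case harm on the whole parameter space.
It shows that, unlike the case of known error covariance, safety and uniform efficiency are incompatible once $k\ge2$.
For $k$ proportional to $m$ we compute the least harm of an equivariant predictor that is efficient at proportional covariance components.
It vanishes below an explicit critical dimension and is positive above it.
The proof also gives the detection threshold for the largest root in unbalanced one-way MANOVA.
All bounds are attained by explicit predictors.
\end{abstract}

\section{Introduction}

Model-based predictors are used in small area estimation because sample means from a few units are unreliable.
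For unit-level data the standard tool is the empirical best linear unbiased predictor (EBLUP) in the nested-error regression model of Battese, Harter and Fuller (1988); see Rao and Molina (2015).
Its multivariate version was studied by Fuller and Harter (1987), Datta, Day and Basawa (1999) and Acero, Morales and Molina (2026).
Ito and Kubokawa (2018) approximated the mean squared error matrix (MSEM) of the EBLUP to second order when the between component $\Psi$ and the within component $\Si$ are both unknown.
Their simulations indicate that the cost of estimating these matrices grows with the dimension $k$.

\medskip
The whole matrix matters because users of a published vector $\thh_a$ form their own totals and contrasts $\ell^\top\thh_a$.
In this paper we ask whether all such users can be promised that they lose nothing relative to the sample mean, that is, whether
\begin{equation}
\MSEM(\thh_a)\preceq n_a^{-1}\Si\qquad\text{for all }(\Psi,\Si),
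\label{eqn:safe}
\end{equation}
and how much efficiency the promise costs.
The term $G_{3a}$ of Ito and Kubokawa (2018) hints at a difficulty.
It contains a trace of order $k/(N-m)$ which persists in directions where shrinkage has nothing to gain.
We show that no choice of predictor removes this effect, and that a second obstruction appears in high dimension.

\medskip
When $\Si$ is known and the design is balanced, there is no conflict.
For $m\ge k+2$, the rule of Efron and Morris (1972) satisfies (\ref{eqn:safe}) and loses only the fraction $(k+1)/m$ of the gain of the Bayes rule.
Abu-Shanab, Kent and Strawderman (2012) and Matsuda and Strawderman (2022) proved dominance under matrix loss with known covariance.
For unknown covariance, the classical results, such as Konno (1991), concern a trace loss, which lets a gain in one direction pay for a loss in another.
Optimizing a Bayes risk under a bound on a maximum risk goes back to Hodges and Lehmann (1952).

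\medskip
We give three answers for unknown $\Si$ and unequal area sizes.
Theorem \ref{thm:exist} identifies the designs in which (\ref{eqn:safe}) can hold nontrivially.
Theorem \ref{thm:trade} gives the best efficiency compatible with any prescribed bound on the harm when $k=o(m)$.
Theorem \ref{thm:crit} treats $k$ proportional to $m$ and yields a critical dimension.
For example, an equivariant predictor can be both safe and efficient at $\Psi=0$ when $k$ is asymptotically below
\begin{equation}
k^*=\Big\{{1\over N}+{(n_a+1)^2\over\sum_{i=1}^m n_i(n_i-1)}\Big\}^{-1},
\label{eqn:kzero}
\end{equation}
and cannot when $k$ is asymptotically above it.

\medskip
The critical dimension comes from a detection threshold of the type discovered by Baik, Ben Arous and P\'ech\'e (2005).
For balanced designs the threshold is known (Nadakuditi and Silverstein, 2010; Johnstone and Onatski, 2020).
For more general designs, Fan, Johnstone and Sun (2018) and Xie and Johnstone (2026) analyzed and corrected the spectra of MANOVA-type estimators.
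Zhang and Mondelli (2024) studied the limits of rank-one estimation under heteroscedastic noise of known covariance.
We need a threshold that applies to all invariant tests with $\Si$ unknown, and a test that has power whatever the remaining roots are.
Both are given in Theorem \ref{thm:detect}.

\medskip
Section \ref{sec:model} sets up the problem and settles existence.
Section \ref{sec:trade} gives the trade-off, and Section \ref{sec:crit} the critical dimension.
Section \ref{sec:ill} contains an illustration, the treatment of covariates and the limitations of the results.
All proofs are in Section \ref{sec:proof}.

\section{Safe Prediction}
\label{sec:model}

Consider the model
$$
y_{ij}=\mu_{ij}+v_i+\ep_{ij},\qquad i=1,\ldots,m,\quad j=1,\ldots,n_i,
$$
with independent $v_i\sim\Nc_k(0,\Psi)$ and $\ep_{ij}\sim\Nc_k(0,\Si)$, where $\Psi\succeq0$ and $\Si\succ0$ are unknown.
Until Section \ref{sec:ill} the regression part $\mu_{ij}$ is known and set to zero, so that the target in area $a$ is $\theta_a=v_a$.
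Write $n=n_a$, $N=\sum_i n_i$ and $f=N-m$.

Let $z_i=\sqrt{n_i}\,\yb_i$ for $i\le m$, and let $z_{m+1},\ldots,z_N$ be orthonormal within-area contrasts.
With the convention $n_i=0$ for $i>m$, the data are equivalent to the $k\times N$ matrix $Z=(z_{ji})$ with independent columns
$$
z_i\sim\Nc_k(0,\Si+n_i\Psi),\qquad i=1,\ldots,N.
$$
Every predictor can be written as $\thh_a=\yb_a-n^{-1/2}g(Z)$, and we identify it with $g$.
Put $\La=\Si+n\Psi$ and $B=\Si\La^{-1}$.
The Bayes predictor is $g=Bz_a$, and conditioning on $Z$ gives
\begin{equation}
n\,\MSEM(g)=\Si-B\Si+E[(g-Bz_a)(g-Bz_a)^\top].
\label{eqn:msem}
\end{equation}
The eigenvalues $\psi_1\ge\cdots\ge\psi_k$ of $\Si^{-1}\Psi$ are called the roots.
The eigenvalues of $B$ are $b_j=1/(1+n\psi_j)$, of which $b_1$ is the smallest.

\medskip
We measure a predictor by
$$
\Harm(g)=\sup_{\Psi,\Si,\,\ell\ne0}{n\,\ell^\top\MSEM(g)\ell\over\ell^\top\Si\ell}-1,
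\qquad
\RSL(g)={E[(g-Bz_a)^\top\Si^{-1}(g-Bz_a)]\over\tr B}.
$$
Letting $B\to0$ in (\ref{eqn:msem}) shows that $\Harm(g)\ge0$.
We call $g$ {\it safe} if $\Harm(g)=0$, which is (\ref{eqn:safe}).
The second quantity is the relative savings loss in the sense of Efron and Morris.
It depends on $(\Psi,\Si)$, and equals $0$ for the Bayes predictor and $1$ for the sample mean.
A safe predictor has $\RSL\le1$.
We call $g$ {\it equivariant} if $g(AZ)=Ag(Z)$ for all nonsingular $A$.

\begin{thm}
\label{thm:exist}
For arbitrary area sizes, the following hold.

{\rm (1)}\ If $m\ge3$ and $N-m\ge k$, there is an equivariant predictor with $\MSEM\prec n^{-1}\Si$ for all $(\Psi,\Si)$.
Otherwise every safe predictor equals $\yb_a$ almost everywhere.

{\rm (2)}\ If $k\ge2$, every safe predictor has $\sup_{\Psi,\Si}\RSL=1$.
\end{thm}

By part (2), the Efron--Morris result has no analogue for unknown $\Si$ and $k\ge2$, however many areas there are.

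\section{Trade-off between Harm and Efficiency}
\label{sec:trade}

We now quantify Theorem \ref{thm:exist} (2) under the following condition.

\medskip
(A1)\ $n_i\le q$ and $f\ge c_0m$ for fixed positive constants $q$ and $c_0$.

\medskip\noindent
For a tolerated harm $h\ge0$, define
$$
\kappa_h={\tr B\over(N-m)(b_1+h)},\qquad \eta=\Big({k+\log m\over m}\Big)^{1/3}.
$$
The optimal predictor damps the usual shrinkage, except in the directions of the largest roots.
To construct it, split the within-area contrasts into groups of sizes $f_1=\lceil\eta f\rceil$ and $f_2=f-f_1$.
Let $\Sih_1$ and $\Sih_2$ be the averages of $z_iz_i^\top$ over the two groups.
With $S_{-a}=\sum_{i\le m,\,i\ne a}z_iz_i^\top$, set
$$
\Lah=\Sih_1+{n\over N-n}\{S_{-a}-(m-1)\Sih_1\}.
$$
Let $\bh_1\le\cdots\le\bh_k$ be the eigenvalues of $\Sih_1\Lah^{-1}$, and let $\widehat\kappa_h$ be $\kappa_h$ computed from them.
For a constant $C_1$, put $\phi=(1-C_1\eta)\min(1,\widehat\kappa_h^{-1/2})$ and
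\begin{equation}
g_h=\Sih_2Fz_a,\qquad F=\phi\Lah^{-1}+(1-\phi)\big(\Lah+\eta\,\bh_1^{-1}\Sih_1\big)^{-1}.
\label{eqn:gh}
\end{equation}
If $\Lah\succeq S_{-a}/(4qm)$ fails, we set $F=0$ instead.

\begin{thm}
\label{thm:trade}
Assume {\rm (A1)}.
There are positive constants $C$, $C_1$ and $\eta_0$, depending only on $q$ and $c_0$, such that the following hold for every $h\ge0$.

{\rm (1)}\ Let $g$ be any predictor with $\Harm(g)\le h$.
For any roots $\psi_1,\ldots,\psi_k$, the supremum of $\RSL(g)$ over the pairs $(\Psi,\Si)$ with these roots is at least
$$
(1-\kappa_h^{-1/2})_+^2-Ck/m.
$$

{\rm (2)}\ If $\eta\le\eta_0$, then $\Harm(g_h)\le h$, and for all $(\Psi,\Si)$,
$$
\RSL(g_h)\le(1-\kappa_h^{-1/2})_+^2+C\eta.
$$
\end{thm}

The bounds agree uniformly in the roots when $k=o(m)$, and the bound on the harm has no remainder term.
Taking $h=0$, safety costs nothing asymptotically exactly on the region
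$$
(1+n\psi_1)\sum_{j=1}^k(1+n\psi_j)^{-1}\le\{1+o(1)\}(N-m).
$$
For $k\ge2$, maximizing $\kappa_h$ over the roots shows that the least harm of a predictor with $\sup\RSL\to0$ is $\{1+o(1)\}(k-1)/(N-m)$.

\section{The Critical Dimension}
\label{sec:crit}

When $k$ is comparable with $m$, harm can be unavoidable even if efficiency is required only at $\Psi=\psi\Si$.
These are the parameters at which the univariate best predictors are optimal for every linear combination.
We assume (A1) and the following.

\medskip
(A2)\ $m\to\infty$; $n$ and the set of area sizes are fixed; the proportion of areas of each size has a positive limit; and $k/f$ has a limit in $(0,1)$.

\medskip\noindent
For $\psi\ge0$, let $\bar\nu$ and $\sigma_\nu^2$ be the mean and variance of the $N$ numbers $\nu_i=n_i/(1+n_i\psi)$, of which $f$ are zero.
Define
\begin{equation}
\psi^+=\psi+\Big\{\sigma_\nu\sqrt{(N-k)/k}-\bar\nu\Big\}^{-1},
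\qquad
h^*(\psi)={1\over1+n\psi}\Big({1+n\psi^+\over1+n\psi}-2\Big).
\label{eqn:hstar}
\end{equation}
The expression in braces is positive because $\sigma_\nu^2/\bar\nu^2\ge f/m>k/(N-k)$.
Let $J\subset[0,\infty)$ be a compact interval, possibly one point, and let $h_J=\max_{\psi\in J}h^*(\psi)$.
A sequence of predictors is {\it efficient on} $J$ if $\RSL\to0$ at $\Psi=\psi\Si$ for each $\psi\in J$.

\begin{thm}
\label{thm:crit}
Assume {\rm (A1)} and {\rm (A2)}.

{\rm (1)}\ Every equivariant sequence that is efficient on $J$ has $\Harm\ge(h_J)_+-o(1)$.

{\rm (2)}\ For every $\epsilon>0$ there is an equivariant sequence that is efficient on $J$ and has $\Harm\le(h_J+\epsilon)_+$ for all large $m$.
In particular, if $\lim h_J<0$, there is an efficient sequence that is exactly safe for all large $m$.
\end{thm}

Rearranging (\ref{eqn:hstar}) shows that $h^*(\psi)\le0$ if and only if
\begin{equation}
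k\le k^*(\psi)=N-{(\sum_{i=1}^Nw_i)^2\over\sum_{i=1}^Nw_i^2},
\qquad w_i=1+(\psi+n^{-1})\nu_i.
\label{eqn:kstar}
\end{equation}
This reduces to (\ref{eqn:kzero}) at $\psi=0$.
In a balanced design it equals $m(n-1)/(n+3)$ for every $\psi$.

\medskip
The explanation is that one root as large as $\psi^+$ can be hidden among the others.
An efficient predictor then has to shrink the corresponding linear combination too much.
In the next theorem, an event is invariant if it is unchanged under $Z\mapsto AZ$ for all nonsingular $A$.

\begin{thm}
\label{thm:detect}
Assume {\rm (A1)} and {\rm (A2)}, and fix $\epsilon>0$.

{\rm (1)}\ Let $\psi<s\le\psi^+-\epsilon$.
If the probability of an invariant event tends to $0$ at $\Psi=\psi\Si$, then it also tends to $0$ when the roots are $(s,\psi,\ldots,\psi)$.

{\rm (2)}\ There are invariant events $\Ac(\psi)$, $\psi\in J$, and a constant $c>0$ such that, for large $m$,
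\begin{equation}
P\{\Ac(\psi)\}\le e^{-cm}b_1^4\qquad\text{for all $\psi\in J$ and all $(\Psi,\Si)$ with }\psi_1\ge\psi^++\epsilon.
\label{eqn:power}
\end{equation}
Moreover, $P\{\Ac(\psih)\}\to1$ at $\Psi=\psi\Si$ for every $J$-valued consistent estimator $\psih$ of $\psi$.
\end{thm}

At $\psi=0$, the threshold for the largest intraclass correlation is
$$
{\psi^+\over1+\psi^+}=\Big\{{Nk\over(N-k)\sum_{i=1}^m n_i(n_i-1)}\Big\}^{1/2}.
$$
For $J=\{0\}$, Theorem \ref{thm:crit} says that the least possible worst-case ratio of mean squared errors, predictor to sample mean, is asymptotically $\max(1,n\psi^+)$.

\section{Illustration and Remarks}
\label{sec:ill}

{\bf [1]\ An unbalanced design}.\ \
The simulation design of Ito and Kubokawa (2018) has ten areas of each of the sizes $1,4,7,10$.
Table \ref{tab:k} evaluates (\ref{eqn:kstar}) for these proportions.
The entries are values of the asymptotic formula, not simulation results.
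Large areas reach the critical dimension first.
For $k=40$, $n_a=10$ and $\psi=0$, the unavoidable ratio $n\psi^+$ is $2.26$.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{ccccc}
\hline
 & $n_a=1$ & $n_a=4$ & $n_a=7$ & $n_a=10$\\
\hline
$\psi=0$ & 136.6 & 45.6 & 20.4 & 11.3\\
$\psi=1$ & 40.7 & 21.0 & 18.2 & 17.2\\
\hline
\end{tabular}
\caption{Critical dimension $k^*(\psi)$ for $m=40$ and $N=220$.}
\label{tab:k}
\end{center}
\end{table}

\noindent
{\bf [2]\ Covariates}.\ \
Let $\mu_{ij}=\Gamma x_{ij}$ with a fixed number $p$ of covariates and unknown $\Gamma$, and let $\theta_a=\Gamma\bar x_a+v_a$.
All the impossibility results remain true, since we may take $\Gamma=0$.

For the constructions, replace the columns of $Z$ having a common value of $n_i$ by orthonormal contrasts that annihilate the covariates.
At most $p$ columns are lost for each value.
Let $\lambda<1$ be the leverage of area $a$ among the areas of its size.
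The contrasts can be chosen so that only one of them involves $z_a$, with coefficient $\sqrt{1-\lambda}$.
Compute $g$ for that contrast and use $\sqrt{1-\lambda}\,g$.
The rest of the sampling error of $z_a$ is independent of the random effects and errors in all the contrasts, so $\Si-n\MSEM$ is multiplied by $1-\lambda$.
Thus the bounds on the harm carry over from the reduced design, and $\RSL$ grows by at most $\lambda$.

\medskip\noindent
{\bf [3]\ What is not proved}.\ \
The lower bounds in Theorems \ref{thm:exist} and \ref{thm:trade} cover all predictors, but that in Theorem \ref{thm:crit} covers only equivariant ones.
For $k$ proportional to $m$ we do not obtain the sharp trade-off at arbitrary roots.

\section{Proofs}
\label{sec:proof}

We write $c$ and $C$ for positive constants that may change from line to line.
For an equivariant predictor we may assume that $\Si=I$ and $\Psi=\diag(\psi_1,\ldots,\psi_k)$.
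Its MSEM is then diagonal, by invariance under sign changes of the rows of $Z$.
If $g=\phi z_a$ with an invariant scalar $\phi$, then (\ref{eqn:msem}) gives
\begin{equation}
\{n\MSEM(g)-I\}_{jj}=E[\phi(\phi-2b_j)z_{ja}^2].
\label{eqn:scalar}
\end{equation}
If $q\ge\max_in_i$, then $1/q\le(1+n_i\psi_j)b_j\le q$ for $i\le m$.
We also use
$$
S_1=\sum_{i\le m}z_iz_i^\top,\qquad S_0=\sum_{i>m}z_iz_i^\top,\qquad T=\tr(S_0^{-1}S_1).
$$

Three published results are needed.
\begin{itemize}
\item The singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
\item For standard Gaussian $x\in\mathbb R^d$, a matrix $A$ of operator norm at most one and $0<t\le1$, the Hanson--Wright inequality gives $P(|x^\top Ax-\tr A|>td)\le2e^{-ct^2d}$ (Rudelson and Vershynin, 2013).
\item Suppose that a closed subset of the unit sphere has Gaussian width $W<d/\sqrt{d+1}$. Then a uniformly distributed subspace of codimension $d$ meets it with probability at most $3.5\exp\{-(d/\sqrt{d+1}-W)^2/18\}$ (Gordon, 1988).
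\end{itemize}

The first lemma rests on the fact that the linear combination belonging to the largest root is not known exactly.
A subscript $*$ denotes deletion of the first coordinate or row.
Fix the roots and $\ep>0$, and consider the random parameters
\begin{equation}
\Si=AA^\top,\quad\Psi=A\,\diag(\psi_j)A^\top,\qquad
A=\begin{pmatrix}\ep&t^\top\\0&I\end{pmatrix},\quad t\sim\Nc_{k-1}(0,I).
\label{eqn:shear}
\end{equation}

\begin{lem}
\label{lem:shear}
Let $k\ge2$ and $\Harm(g)\le h$.
Put $d=g_*-b_1z_{*a}$ and $L=\sum_{i=1}^Nz_{*i}z_{*i}^\top/(1+n_i\psi_1)$.
Then $E[d^\top(\ep^2I+L)^{-1}d]\le b_1+h$, where the expectation is over $t$ and $Z$.
\end{lem}

\noindent
{\bf Proof of Lemma \ref{lem:shear}}.\ \
The vector $\ell=(1,-t^\top)^\top$ satisfies $\ell^\top\Si\ell=\ep^2$ and $\ell^\top B=b_1\ell^\top$.
By (\ref{eqn:msem}),
$$
E[(g_1-b_1z_{1a}-t^\top d)^2]\le\ep^2(b_1+h).
$$
The law of $Z_*$ does not involve $t$.
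Given $Z_*$ and $t$, the $z_{1i}$ are independent $\Nc(t^\top z_{*i},\ep^2(1+n_i\psi_1))$.
Hence ${\rm Cov}(t\mid Z)=\ep^2(\ep^2I+L)^{-1}$.
Bounding the conditional second moment from below by the conditional variance gives the result.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:exist}}.\ \
{\it Sufficiency in} (1).
Let $\Si=I$ and $\Psi$ be diagonal.
Since $T\ge(S_1)_{jj}/(S_0)_{jj}$ for every $j$, and $m\ge3$,
$$
E[z_{ja}^2/T^2]\le E[(S_0)_{jj}(S_0)_{11}]\,E[1/(S_1)_{11}]\le\alpha b_1,\qquad\alpha=qf(f+2).
$$
Let $x_{ji}=z_{ji}/\sqrt{1+n_i\psi_j}$.
Then $T\le qb_1^{-1}\tr(S_0^{-1})\sum_{l}\sum_{i\le m}x_{li}^2$ and $b_jz_{ja}^2=x_{ja}^2$, so that
$$
b_jE[z_{ja}^2/T]\ge\alpha'b_1,\qquad\alpha'=E[1/\tr S_0^{-1}]/(qkm)>0.
$$
By (\ref{eqn:scalar}), the predictor $g^\circ=(\alpha'/\alpha)z_a/T$ satisfies
\begin{equation}
n\MSEM(g^\circ)\preceq(1-\sigma b_1)\Si,\qquad\sigma=\alpha'^2/\alpha.
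\label{eqn:slack}
\end{equation}
Under (A1) and (A2), $E[\tr S_0^{-1}]=k/(f-k-1)\le k$, and Jensen's inequality gives $\sigma\ge cm^{-8}$.

\medskip
{\it Necessity of $f\ge k$}.
Let $g$ be safe, $f<k$ and $k\ge2$.
Apply Lemma \ref{lem:shear} with $\psi_1=\ep^{-2}$, the other roots zero and $\ep\le1$.
Since $L\preceq Z_*Z_*^\top$, we get $E[d^\top(I+Z_*Z_*^\top)^{-1}d]\le\ep^2$.
After $t$ is integrated out, the first row of $Z$ given $Z_*$ is centered normal with covariance $Z_*^\top Z_*+\diag(n_i)+\ep^2I$.
This matrix is almost surely nonsingular even at $\ep=0$, because the last $f\le k-1$ columns of $Z_*$ are linearly independent.
The density of $Z$ therefore has an almost everywhere positive limit as $\ep\to0$.
Fatou's lemma gives $g_*=0$ almost everywhere, and exchanging coordinates gives $g=0$.
For $k=1$ and $f=0$, take $\Si=\ep^2$ and $\Psi=1$, and apply Fatou's lemma to $E(g-b_1z_a)^2\le\ep^2b_1$.

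\medskip
{\it Necessity of $m\ge3$}.
This is a variant of the admissibility argument of Blyth (1951).
Let $g$ be safe, $m\le2$, $\Si=I$ and $\Psi=\psi e_je_j^\top$.
Only the law of $x=(z_{j1},\ldots,z_{jm})$ depends on $\psi$.
Its density is proportional to $p_\psi(x)=\exp\{-\sum_ix_i^2/(2+2n_i\psi)\}$, which increases to $1$ as $\psi\to\infty$.
Integrate with respect to Lebesgue measure in $x$ and the law of the other entries of $Z$.
With $b=1/(1+n\psi)$, safety implies
$$
\int g_j^2p_\psi\le2\int g_j\,bx_ap_\psi.
$$
Now $\int b^2x_a^2p_\psi=O(\psi^{m/2-1})=O(1)$.
The Cauchy--Schwarz inequality and monotone convergence give $\int g_j^2<\infty$.
The functions $bx_ap_\psi$ are bounded in $L^2$ and tend to $0$ pointwise, hence weakly.
Thus the right side tends to $0$, and $g_j=0$.

\medskip
{\it Part} (2).
Let $\Harm(g)\le h$, and use (\ref{eqn:shear}) with $\ep=1$.
Put
$$
u=\diag(b_2-b_1,\ldots,b_k-b_1)z_{*a},\qquad U=E|u|^2=\sum_{l\ge2}(b_l-b_1)^2/b_l.
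$$
The last $k-1$ coordinates of $A^{-1}(g-Bz_a)$ form the vector $d-u$.
Lemma \ref{lem:shear} and the Cauchy--Schwarz inequality give $E[d^\top u]\le\{(b_1+h)V\}^{1/2}$, where $V=E[u^\top(I+L)u]$.
Also $U\,E|d-u|^2\ge(U-E[d^\top u])^2$.
Therefore
\begin{equation}
\sup_t\RSL(g)\ge{[\,U-\{(b_1+h)V\}^{1/2}\,]_+^2\over U\,\tr B}.
\label{eqn:lower}
\end{equation}
We bound $V$ by treating separately the within-area columns, the other area means and column $a$.
For the last of these, $u^\top z_{*a}$ is bounded by a $\chi_k^2$ variable.
This gives
\begin{equation}
V\le(f+1)U+q^2mkb_1+3k^2b_1,\qquad\tr B-2kb_1\le U\le\tr B.
\label{eqn:UV}
\end{equation}
If $h=0$, $\psi_2=\cdots=\psi_k=0$ and $\psi_1\to\infty$, the right side of (\ref{eqn:lower}) tends to $1$.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:trade}}.\ \
For (1), we may assume that $\kappa_h>1$ and that $k/m$ is small.
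Then $k\ge2$ and $b_1\le\tr B/f$.
By (\ref{eqn:UV}), $U\ge(1-Ck/m)\tr B$ and $V\le(1+Ck/m)f\,\tr B$.
Substitution in (\ref{eqn:lower}) proves (1).

\medskip
For (2), note that $g_h$ is equivariant, and take $\Si=I$.
The variables $F$, $\Sih_2$ and $z_a$ are independent.
The second moments of the Wishart distribution give
$$
n\MSEM(g_h)-I=E[Q],\qquad Q=(1+f_2^{-1})F\La F+f_2^{-1}\tr(F\La F)I-2F.
$$
In particular, $\RSL(g_h)=1+E[\tr Q]/\tr B$.

Suppose that $F\ne0$.
After multiplication by $\Sih_1^{1/2}$ on both sides, $F$ and $F\Lah F$ have common eigenvectors, with eigenvalues $\bh_ju_j$ and $\bh_ju_j^2$, where
$$
u_j=\phi+(1-\phi)v_j\le1,\qquad v_j=\bh_1/(\bh_1+\eta\bh_j).
$$
We have $u_j^2\le\phi^2+v_j$ by convexity, and $\bh_1/(1+\eta)\le\bh_jv_j\le\bh_1/\eta$.
For small $\eta_0$ we have $C_1\eta\le1$ and $k/(\eta f)\le\eta$.
Hence
\begin{equation}
\bh_ju_j\ge{\bh_1\over1+\eta},\qquad
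{1\over f}\sum_j\bh_ju_j^2\le(1-C_1\eta+\eta)(\bh_1+h).
\label{eqn:eig}
\end{equation}

Let ${\cal G}$ be the event that $\Sih_1$, $\Lah$ and $S_{-a}$ lie between $1-C\eta$ and $1+C\eta$ times their expectations.
Since $\sqrt{(k+\log m)/f_1}\le C\eta$, the singular value bound, applied to each group of identically distributed columns, gives $P({\cal G}^c)\le m^{-6}$.
On ${\cal G}$ we have $F\ne0$, $\bh_j=\{1+O(\eta)\}b_j$ and
$$
Q\preceq(1+C\eta)\Big\{F\Lah F+{1\over f}\sum_j\bh_ju_j^2\,\Sih_1^{-1}\Big\}-2F.
$$
By (\ref{eqn:eig}) and $u_j^2\le u_j$, the right side is at most
$$
\big\{(1+C\eta)(1-C_1\eta+\eta)(\bh_1+h)-(1-C\eta)\bh_1\big\}\Sih_1^{-1},
$$
where $C$ does not depend on $C_1$.
Choosing $C_1$ large and then $\eta_0$ small gives $Q\preceq\{h-\eta(b_1+h)\}I$ on ${\cal G}$.
On the same event, $1-u_j\le1-\phi\le(1-\kappa_h^{-1/2})_++C\eta$, and so
$$
\tr Q\le\sum_j\bh_j(u_j^2-2u_j+C\eta)\le\{(1-\kappa_h^{-1/2})_+^2-1+C\eta\}\tr B.
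$$

It remains to treat ${\cal G}^c$.
If $F=0$, then $Q=0$.
Otherwise let $D$ be the largest of the operator norms of $\Sih_1$, $\Sih_1^{-1}$ and $\La^{1/2}\Lah^{-1}\La^{1/2}$.
Then $\bh_j\le D^2b_j$ and $\tr(F\La F)\le D^2\sum_j\bh_ju_j^2$.
With (\ref{eqn:eig}), this gives
$$
Q\preceq CmD^4(b_1+h)I,\qquad\tr Q\le CD^4\tr B.
$$
Here $\Lah\succeq S_{-a}/(4qm)$, and $S_{-a}$ dominates a Wishart matrix with at least $(m-1)/q$ degrees of freedom and scale at least $\La/q$.
Since $k/f_1$ and $k/m$ are small, the usual moment bounds for extreme Wishart eigenvalues give $E[D^8;F\ne0]\le C$.
Thus ${\cal G}^c$ contributes at most $Cm^{-2}(b_1+h)I$ to $E[Q]$, and at most $Cm^{-3}\tr B$ to $E[\tr Q]$.
Both are absorbed when $\eta_0$ is small.
\hfill$\Box$

\bigskip
From now on (A1) and (A2) are assumed.
Given $\psi$, let $X$ be the matrix with columns $x_i=z_i/\sqrt{1+n_i\psi}$, and let $\Ec\subset\mathbb R^N$ be its row space.
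Invariant statistics are functions of $\Ec$.
When $\Si=I$ and $\Psi$ is diagonal, a row of $X$ with root $s\ge\psi$ has independent entries with variances $w_i(s)=1+(s-\psi)\nu_i$.
Their coefficient of variation is
$$
\cv(s)={(s-\psi)\sigma_\nu\over1+(s-\psi)\bar\nu}.
$$
It is strictly increasing in $s$, and
\begin{equation}
\cv(\psi^+)^2={k\over N-k},\qquad
{N\sum_iw_i(s)w_i(s')\over\sum_iw_i(s)\sum_iw_i(s')}=1+\cv(s)\cv(s').
\label{eqn:cv}
\end{equation}
Group the $N$ columns by the value $r$ of $n_i$, including $r=0$.
Let $m_r\ge cN$ be the size of group $r$, and let $x_{(r)}$ be the corresponding block of a vector $x\in\mathbb R^N$.
Let $p_r=p_r(s)$ be the share of group $r$ in $\sum_iw_i(s)$.
If $s$ stays below $\psi^+$ by a fixed amount, then (\ref{eqn:cv}) gives
\begin{equation}
(N-k)\sum_rp_r^2/m_r\le1-c.
\label{eqn:sub}
\end{equation}

Fix such an $s>\psi$.
Let $P_0$ and $P_1$ correspond to the roots $(\psi,\ldots,\psi)$ and $(s,\psi,\ldots,\psi)$.
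Let $\xi$ be the first row of $X$, written as a column vector, and let $u=\xi/|\xi|$.
The law of $\Ec$ given $\xi$ depends only on $u$, and is the same under $P_0$ and $P_1$.
Under $P_0$, $u$ given $\Ec$ is uniform on the unit sphere of $\Ec$.

For a small fixed $\delta>0$, let $\Tc$ be the event that $|u_{(r)}|^2\le(1+\delta)p_r$ for all $r$.
Then $P_1(\Tc)\to1$.
Let $\pi(u)$ be the $P_1$-density of $u$ relative to the uniform law, multiplied by the indicator of $\Tc$.
The next lemma uses the conditional second moment method, as in Perry, Wein, Bandeira and Moitra (2018).

\begin{lem}
\label{lem:second}
If $u$ and $u'$ are independent and uniform on the unit sphere of $\Ec$, given $\Ec$, then
$$
E_0\big[\pi(u)\pi(u')\{1+N(u^\top u')^2\}\big]\le C.
$$
\end{lem}

\noindent
{\bf Proof of Lemma \ref{lem:second}}.\ \
The inner product of two independent uniform unit vectors in $\mathbb R^d$ has density $c_d(1-\rho^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$.
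Under $P_0$ the pair $(u,u')$ is rotation invariant.
Relative to two independent uniform unit vectors in $\mathbb R^N$, it therefore has density $(c_k/c_N)(1-\rho^2)^{-(N-k)/2}$, where $\rho=u^\top u'$.
So it suffices to bound
$$
E\big[(1+N\rho^2)(1-\rho^2)^{-(N-k)/2};\ u,u'\in\Tc\big]
$$
for $u$ and $u'$ drawn independently from $P_1$.

Given the norms of the blocks, $\rho=\sum_r\alpha_r\rho_r$, where the $\rho_r$ are independent inner products in dimensions $m_r$.
The weights $\alpha_r=|u_{(r)}||u'_{(r)}|$ satisfy $\sum_r\alpha_r\le1$ and $\alpha_r\le(1+\delta)p_r$.
For every integer $l\ge1$, the inequalities of Jensen and Cauchy--Schwarz give
$$
(N-k)\rho^{2l}\le(N-k)\Big(\sum_r\alpha_r|\rho_r|^l\Big)^2\le\vartheta\sum_rm_r\rho_r^{2l},
$$
where, by (\ref{eqn:sub}), $\vartheta<1$ is a constant if $\delta$ is small.
Dividing by $2l$ and summing over $l$ yields
$$
(1-\rho^2)^{-(N-k)/2}\le\prod_r(1-\rho_r^2)^{-\vartheta m_r/2}.
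$$
Also $1+N\rho^2\le\prod_r(1+N\rho_r^2)$.
The expectation is thus at most a product of a fixed number of integrals $c_{m_r}\int_{-1}^1(1+Nt^2)(1-t^2)^{\{(1-\vartheta)m_r-3\}/2}dt$, each of which is bounded.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:detect}}.\ \
For an invariant event $\Ac$, Lemma \ref{lem:second} and the Cauchy--Schwarz inequality give
$$
P_1(\Ac\cap\Tc)=E_0\big[1_\Ac E_0\{\pi(u)\mid\Ec\}\big]\le CP_0(\Ac)^{1/2}.
$$
This proves (1).

\medskip
{\it Construction for} (2).
Take $s=\psi^+-\epsilon'$, where $\epsilon'>0$ is so small that, uniformly in $\psi\in J$ and large $m$,
\begin{equation}
\cv(s)\cv(s')\ge k/(N-k)+c\qquad\text{for all }s'\ge\psi^++\epsilon.
\label{eqn:super}
\end{equation}
Define $M=\diag(M_i)$, $G$ and $R$ by
$$
1+M_i={\sum_lw_l(s)\over(N-k)w_i(s)},\qquad G=XMX^\top,\qquad R=M-MX^\top G^{-1}XM.
$$
The weights $M_i$ may be negative.
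For a small constant $\delta>0$, let $\Ac(\psi)$ be the event that
\begin{itemize}
\item[(a)] $G\succeq\delta XX^\top$;
\item[(b)] $\sum_iR_{ii}w_i(s')\le-\delta N(1+s')$ for all $s'\ge\psi^++\epsilon$;
\item[(c)] $T\le m^2$.
\end{itemize}
These conditions are invariant.
Condition (b) is linear in $s'$, and so amounts to two inequalities.

\medskip
{\it Proof of} (\ref{eqn:power}).
Let $\Si=I$ and $\Psi$ be diagonal, with $\psi_1\ge\psi^++\epsilon$.
Define $G_*$ and $R_*$ from $X_*$ in the same way.
Condition (a) implies $G_*\succeq\delta X_*X_*^\top$, so $R$ and $R_*$ have operator norm at most $C/\delta$.
The number $\xi^\top R_*\xi$ is a Schur complement of $G$ and is therefore positive.
On the other hand, $R_*-R=R_*\xi\xi^\top R_*/(\xi^\top R_*\xi)$ has rank one and bounded norm.
Hence (b) gives, for large $m$,
$$
E[\xi^\top R_*\xi\mid X_*]=\sum_i(R_*)_{ii}w_i(\psi_1)\le-\delta N(1+\psi_1)/2.
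$$
The variances of $\xi$ are at most $C(1+\psi_1)$.
The Hanson--Wright inequality, applied given $X_*$, shows that $P\{\Ac(\psi)\}\le e^{-c'm}$.
This proves (\ref{eqn:power}) when $b_1\ge e^{-c'm/8}$.
For smaller $b_1$, use (c) and $T\ge\chi_m^2/(qb_1\chi_f^2)$.
Markov's inequality for the fifth moment of $1/T$ gives $P(T\le m^2)\le Cm^{10}b_1^5$, which again implies (\ref{eqn:power}).

\medskip
{\it Condition} (a) {\it at $\Psi=\psi\Si$}.
Now $X$ is standard Gaussian.
Put $\omega(x)=\sum_r\sqrt{m_r/(N-k)}\,|x_{(r)}|$.
The unit vectors with $\omega(x)\le1-\delta$ form a set of Gaussian width at most $\{1-\delta+o(1)\}\sqrt{N-k}$.
By Gordon's theorem, $\Ec$ misses this set with probability at least $1-e^{-cm}$.

On that event, suppose that a unit vector $x\in\Ec$ has $x^\top Mx\le2\delta$.
Let $y_r=\sqrt{m_r/(N-k)}\,|x_{(r)}|/p_r$.
Since $1+M_i=m_r/\{(N-k)p_r\}$ in group $r$,
$$
\sum_rp_ry_r=\omega(x)\ge1-\delta,\qquad\sum_rp_ry_r^2=1+x^\top Mx\le1+2\delta.
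$$
Hence $\sum_rp_r(y_r-1)^2\le4\delta$, and by (\ref{eqn:sub}),
$$
1=|x|^2=(N-k)\sum_rp_r^2y_r^2/m_r\le1-c+C\sqrt\delta.
$$
This is impossible for small $\delta$.
Thus $G\succeq2\delta XX^\top$, and the eigenvalues of $G$ lie in $[cN,CN]$, except with exponentially small probability.
The same argument applies to each $G_{-i}=G-M_ix_ix_i^\top$, since deleting a column changes the proportions by $O(1/m)$.

\medskip
{\it Condition} (b) {\it at $\Psi=\psi\Si$}.
Let $\tau_i=x_i^\top G_{-i}^{-1}x_i$ and $\tau=\tr G^{-1}$.
The Sherman--Morrison formula and the identity $\sum_iM_ix_i^\top G^{-1}x_i=k$ give
$$
R_{ii}={M_i\over1+\tau_iM_i},\qquad\sum_i{1\over1+\tau_iM_i}=N-k.
$$
Here $1+\tau_iM_i\ge c$, because it is an eigenvalue of $G_{-i}^{-1}G$.
The matrix $G^{-1}-G_{-i}^{-1}$ has rank at most one and norm $O(1/N)$, so the Hanson--Wright inequality gives $\max_i|\tau_i-\tau|=o_p(1)$.
Therefore $\varphi(t)=N^{-1}\sum_i(1+tM_i)^{-1}$ satisfies
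$$
\varphi(\tau)=1-k/N+o_p(1)=\varphi(1)+o_p(1).
$$
The function $\varphi$ is convex on $[0,1]$, and by (\ref{eqn:sub}),
$$
\varphi'(1)=(1-k/N)\Big\{(N-k)\sum_rp_r^2/m_r-1\Big\}\le-c.
$$
It follows that $\tau\ge1-o_p(1)$.
Since $M_i/(1+tM_i)$ is nonincreasing in $t$, we have $R_{ii}\le M_i/(1+M_i)+o_p(1)$ uniformly in $i$.
By (\ref{eqn:cv}) and (\ref{eqn:super}),
$$
\sum_i{M_iw_i(s')\over1+M_i}
=\Big(1-{k\over N}\Big)\Big\{{k\over N-k}-\cv(s)\cv(s')\Big\}\sum_iw_i(s')\le-cN(1+s').
$$
Thus, for small $\delta$, both (a) and (b) hold with $2\delta$ in place of $\delta$, with probability tending to one.
So does (c), because $E[T]=O(m)$.

Finally, by invariance we may replace $Z$ in (a) and (b) by a matrix with orthonormal rows.
Then $X$, $M$ and $G$ are Lipschitz in $\psi$ in operator norm, uniformly in $m$ and the data.
The same is true of $R$ while (a) holds.
The margin between $2\delta$ and $\delta$ therefore allows $\psi$ to be replaced by $\psih$.
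\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:crit}}.\ \
{\it Part} (1).
Fix $\psi\in J$ and $s$ with $\psi<s<\lim\psi^+$.
Put $b=1/(1+n\psi)$ and $b_1=1/(1+ns)$.
By equivariance, $g-bz_a=Xv$, where $v=X^\top(XX^\top)^{-1}(g-bz_a)\in\Ec$ depends only on $\Ec$.
Under $P_0$, $E_0[X^\top X\mid\Ec]$ is $N$ times the projection onto $\Ec$.
Hence $\RSL=NE_0|v|^2/(kb)$, and efficiency means that $E_0|v|^2\to0$.

Under $P_1$, the first coordinate of $g-Bz_a$ is $\xi^\top v+(b-b_1)z_{1a}$, and $z_{1a}=\xi_a/\sqrt b$.
By (\ref{eqn:msem}),
\begin{equation}
\Harm(g)\ge b\Big({b\over b_1}-2\Big)+E_1[(\xi^\top v)^2]+{2(b-b_1)\over\sqrt b}E_1[\xi_a\,\xi^\top v],
\label{eqn:harm}
\end{equation}
where the second moment may be assumed finite.
We split the last expectation according to the event $\Tc'=\Tc\cap\{|\xi|^2\le2\sum_iw_i(s)\}$, which has $P_1(\Tc')\to1$.
The part outside $\Tc'$ is $o(1)\{E_1(\xi^\top v)^2\}^{1/2}$.
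Together with the middle term of (\ref{eqn:harm}), it contributes at least $-o(1)$.

The part on $\Tc'$ equals $E_0[v^\top Ke_a]$, where
$$
K=E_0[\widetilde\pi(u)uu^\top\mid\Ec],\qquad
\widetilde\pi(u)=\pi(u)E_1[|\xi|^21_{\Tc'}\mid u]\le CN\pi(u).
$$
By Lemma \ref{lem:second}, $E_0[\tr K^2]=E_0[\widetilde\pi(u)\widetilde\pi(u')(u^\top u')^2]\le CN$.
The areas of size $n$ are exchangeable and number at least $cN$, so $E_0|Ke_a|^2\le C$.
Thus $E_0[v^\top Ke_a]\to0$, and $\liminf\Harm(g)\ge b(b/b_1-2)$.
Let $s$ increase to $\lim\psi^+$.
Since $h^*$ converges uniformly on $J$ and $\Harm\ge0$, part (1) follows.

\medskip
{\it Part} (2).
Take a $1/m$-net of $J$ with $O(m)$ points, and let $\psih$ be its nearest point to $\{(f-k)T/k-m\}/N$.
At $\Psi=\psi\Si$ with $\Si=I$, we have $T/(m+N\psi)=\tr S_0^{-1}+o_p(1)=k/(f-k)+o_p(1)$.
Hence $\psih$ is consistent.
Use the events of Theorem \ref{thm:detect} with $\epsilon/n$ in place of $\epsilon$, and define
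$$
g=\Big(1-{1\over m}\Big)\phi z_a+{1\over m}g^\circ,\qquad\phi={1\{\Ac(\psih)\}\over1+n\psih},
$$
where $g^\circ$ is the predictor in (\ref{eqn:slack}).
At $\Psi=\psi\Si$, the bounded variable $\phi$ tends in probability to $1/(1+n\psi)$, and $\RSL(g^\circ)\le1$.
So $g$ is efficient on $J$.

Now let the roots be arbitrary, and write (\ref{eqn:scalar}) as $E[\phi(\phi/b_j-2)\,b_jz_{ja}^2]$, where $E[b_jz_{ja}^2]=1$.
On the event $\psi_1<\psih^++\epsilon/n$, the definition of $h^*$ gives
$$
\phi(\phi/b_j-2)\le(h_J+\epsilon)_+.
$$
By (\ref{eqn:power}) and a union bound over the net, the probability that this event fails and $\phi\ne0$ is at most $Cme^{-cm}b_1^4$.
Since $E[z_{ja}^4]\le3/b_1^2$, its contribution is at most $e^{-c'm}b_1$.
Convexity of the squared error and (\ref{eqn:slack}) now give
$$
n\MSEM(g)-\Si\preceq\{(h_J+\epsilon)_++(e^{-c'm}-\sigma/m)b_1\}\Si.
$$
Because $\sigma\ge cm^{-8}$, the coefficient of $b_1$ is negative for large $m$.
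Thus $\Harm(g)\le(h_J+\epsilon)_+$.
\hfill$\Box$

\end{document}
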